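# Connecting Jensen–Shannon and Mutual Information on Finite Alphabets: An Arithmetic Law for Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Information (MI) is often maximized through the Jensen–Shannon divergence (JSD) between a joint distribution and the product of its marginals. Dorent, Golland and Wells derived the optimal lower bound on the Kullback–Leibler divergence in terms of the JSD, and showed that discrete variables attain it when the MI is the logarithm of an integer. We ask how much their bound can be improved when one of the variables takes only $k$ values. The answer is arithmetic. At information level $\log(1/\nu)$, the best possible improvement is

$$\min_{a\in\mathbb Z,\ 1\le b\le N}\ (b/N)^{1/2}\,|\nu-a/b|^{3/2},\qquad N=k^{(1/2+o(1))k},$$

uniformly for $\nu$ in compact subsets of $(0,1)$. Finite alphabets therefore attain the bound exactly at rational $\nu$, and a fraction with denominator $b$ needs $(2+o(1))\log b/\log\log b$ letters. The improvement is $k^{-(1+o(1))k}$ at the worst level and $k^{-(3/2+o(1))k}$ at almost every level. Requiring a uniform marginal raises the worst case to order $k^{-2}$. The proofs identify nearly extremal distributions with approximate equilibria of win–lose games, and give matching upper and lower bounds for such equilibria.

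## 1 Introduction

Representation learning commonly measures the dependence between random variables $U$ and $V$ by the Mutual Information (MI) or by its Jensen–Shannon counterpart,

$$\mathrm I[U;V]\doteq \mathrm D_{\rm KL}[p_{UV}\,\|\,p_U\otimes p_V],\qquad \mathrm I_{\rm JS}[U;V]\doteq \mathrm D_{\rm JS}[p_{UV}\,\|\,p_U\otimes p_V].$$

The second quantity can be optimized with a binary classifier [2]. Dorent, Golland and Wells [1] related the two by the inequality

$$\Xi\big(\mathrm I_{\rm JS}[U;V]\big)\le \mathrm I[U;V]. \tag{1}$$

The increasing function $\Xi$ is defined through Bernoulli distributions $B(\cdot)$:

$$\Xi(x_\nu)=\log\frac1\nu,\qquad x_\nu\doteq \mathrm D_{\rm JS}[B(1)\,\|\,B(\nu)],\qquad 0<\nu\le 1 .$$

For arbitrary pairs of distributions, two letters suffice to trace the whole graph of $\Xi$. A joint distribution and the product of its marginals form a much more constrained pair, and [1] raises the possibility of a better bound in this setting. Its authors show that equality holds at $\nu=1/k$, by taking $U=V$ uniform on $k$ letters. They examine the other levels numerically, with alphabets of up to 500 letters.

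Continuous variables attain every level: take $U$ uniform on $\mathbb R/\mathbb Z$ and $V-U$ independent and uniform on $[0,\nu]$. Labels, clusters and quantized codes, however, have finitely many values. This leaves a natural question: **what is the optimal bound when $U$ takes $k$ values?**

In this work, we determine the amount $\Delta_k(\nu)$ by which that bound exceeds $\Xi$ at $x_\nu$. For real $N\ge1$, define

$$\Gamma_N(\nu)\doteq\min_{a,b\in\mathbb Z,\ 1\le b\le N}\Big(\frac bN\Big)^{1/2}\Big|\nu-\frac ab\Big|^{3/2}. \tag{2}$$

Our main result is that, for every $\varepsilon\in(0,1/2)$ and all large $k$,

$$\Gamma_{k^{(1/2+\varepsilon)k}}(\nu)\ \le\ \Delta_k(\nu)\ \le\ \Gamma_{k^{(1/2-\varepsilon)k}}(\nu),$$

simultaneously for all $\nu$ in a given compact subset of $(0,1)$. Thus (1) can be strictly improved on every finite alphabet, at every irrational $\nu$. The improvement is nevertheless super-exponentially small in $k$.

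Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 presents the main theorem and its three ingredients. Section 5 derives the consequences for tightness, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related work

**Inequalities between divergences:** Harremoës and Vajda [3] proved that the joint range of two $f$-divergences is the convex hull of their range on two letters. This is the tool behind (1). Many related inequalities follow from pointwise comparison of the generating functions [4], a method we use in Appendix A.1. Sharp bounds that depend on the alphabet size are known for other pairs of quantities, such as relative entropy and entropy difference [5]. For (1), the only finite-alphabet results we know are those of [1] described above.

**Values of win–lose games:** Shapley and Snow [6] expressed the value of a matrix game as a ratio of determinants. By Hadamard's inequality, a 0–1 game with $k$ rows therefore has a rational value with denominator at most $k^{(1/2+o(1))k}$. Conversely, a standard cyclic game with $b$ rows has value $a/b$ (see [7]).

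Alon and Vũ [8] constructed sign matrices whose inverses are almost as large as possible. Hansen, Ibsen-Jensen, Podolskii and Tsigaridas [9] used such matrices to build win–lose games whose optimal strategies require probabilities as small as $k^{-(1/2-o(1))k}$. This is the closest precedent for our construction, and we borrow from it the idea of switching signs to obtain nonnegative weights. Our problem requires realizing *every* fraction up to this scale, and controlling approximate equilibria between these fractions.

**Prescribed determinants:** Shah [10] showed that $k\times k$ binary matrices realize every determinant up to $\Omega(2^k/k)$. A recent construction of Shitov, described in [11], realizes a range of determinants with integer matrices and then converts them to binary matrices through gadgets. Our construction is similar in spirit, but it must keep the strategies of both players nonnegative. It also uses expansions in a rational base, in the style of [12]. Our converse is a second-order relative of Hoffman's error bound for linear systems [13], and uses the classical device of maximum-volume bases.

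## 3 Joint range on finite alphabets

Logarithms are natural. We fix a compact interval $K\subset(0,1)$ and write $C$ for constants that depend only on $K$.

The optimal bound on $k$ letters, and its gap to $\Xi$, are

$$\Xi_k(x)\doteq\inf\big\{\mathrm I[U;V]:\ U\in[k],\ \mathrm I_{\rm JS}[U;V]\ge x\big\},\qquad \Delta_k(\nu)\doteq\Xi_k(x_\nu)-\Xi(x_\nu),$$

with $\inf\emptyset=\infty$. Erasing $V$ with a fixed probability multiplies both informations by the same factor. Hence $\Xi_k$ is the lower envelope of their joint range on $k$ letters.

The variable $V$ is unrestricted, but $k+2$ values suffice. Indeed, for fixed $p_U$, the vector $(p_U,\mathrm I,\mathrm I_{\rm JS})$ is the mean of

$$\big(p_{U|V},\ \mathrm D_{\rm KL}[p_{U|V}\|p_U],\ \mathrm D_{\rm JS}[p_{U|V}\|p_U]\big).$$

This vector ranges in a compact set of affine dimension at most $k+1$, so Carathéodory's theorem applies. In particular, the infimum is attained whenever it is finite.

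A *play with $k$ rows* is a triple $(A,p,q)$, where $A$ is a finite 0–1 matrix with $k$ rows, and $p$ and $q$ are probability vectors on its rows and columns. Zero probabilities are allowed. Its *payoff* is $w\doteq p^{\top}Aq$, and its *defect* is

$$\eta\doteq\sum_u p_uf_u^2+\sum_v q_ve_v^2,\qquad f_u\doteq(Aq)_u-w,\quad e_v\doteq(A^{\top}p)_v-w .$$

Both sums are variances, so centering at a number other than $w$ can only increase them. Optimal strategies of the zero-sum game $A$ have defect zero. Conversely, a play of defect zero is an equilibrium of the subgame on the supports of $p$ and $q$.

We will use the following theorem, also stated in [9, Theorem 16].

**Theorem 3.1 (Alon–Vũ, 1997 [8]).** *There are invertible $m\times m$ matrices with entries $\pm1$ whose inverses have an entry of absolute value at least $m^{m/2}\,2^{-(2+o(1))m}$, as $m\to\infty$ through all integers.*

## 4 Rational approximation determines the gap to the JSD lower bound

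### 4.1 From joint distributions to win–lose games

We first show that the gap in (1) measures the defect of a play.

**Proposition 4.1.** *Let $\nu\in K$.*

*(a) Let $U,V$ be finite-valued with $\mathrm I_{\rm JS}[U;V]\ge x_\nu$. There is a 0–1 matrix $A$ such that the play $(A,p_U,p_V)$ satisfies*

$$|w-\nu|+\eta\le C\big(\mathrm I[U;V]-\log(1/\nu)\big).$$

*(b) Suppose a play satisfies $w>0$ and $w+2\eta/w^2\le\nu$. Then the distribution $p_{UV}(u,v)=p_uq_vA_{uv}/w$ has $\mathrm I_{\rm JS}[U;V]\ge x_\nu$ and $\mathrm I[U;V]\le\log(1/w)$.*

In particular, $\Delta_k(\nu)=0$ if and only if $\nu$ is the value of a 0–1 game with at most $k$ rows.

### 4.2 Payoffs of plays with small defect

A two-letter example explains the exponent $3/2$ in (2). For

$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad p=q=(1-s,s),$$

we have $w=1-s^2$ and $\eta=2s^3(1-s)$. One rare row and one rare column thus move the payoff by $\tau=s^2$, at a defect of order $\tau^{3/2}$.

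The next result limits how far any play can move from the fractions of bounded denominator. Put

$$H\doteq(k+1)^{(k+1)/2},\qquad M\doteq 2k+2 .$$

**Proposition 4.2.** *Consider a play with $k$ rows and $k+2$ columns. Let $\theta,\kappa>0$ satisfy $\eta\le\theta\kappa^2$ and $M^2\kappa H<1$. Then there are integers $a$ and $1\le b\le H$ such that*

$$\Big|w-\frac ab\Big|\le M^4\Big(\theta\kappa+\frac{\kappa^2H}{b}\Big).$$

In the opposite direction, we split the alphabet between two tasks. One part encodes a fraction $a/b$. The other weakens the interaction between rare rows and rare columns by a factor $\gamma$. The size of the alphabet limits the ratio $b/\gamma$, which produces the factor $b/N$ in (2).

**Proposition 4.3.** *Fix $\alpha,\varepsilon\in(0,1/2)$ and let $d=\lceil18/\alpha\rceil+2$. For every large $k$ there is a number $\mu\in[2,e^k]$ with the following property. Let $a/b\in[\alpha,1-\alpha]$ and $\gamma=\mu^{-\ell'}$, where $a$, $b\ge1$ and $\ell'\ge0$ are integers, and suppose that*

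$$b/\gamma\le k^{(1/2-\varepsilon)k}.$$

*Then for every real $s$ with $|s|\le\alpha/k$ there is a play with $k$ rows such that*

$$w=\frac ab+\frac{\gamma\,s|s|}{8d},\qquad \eta\le\gamma^2|s|^3 .$$

Taking $s=0$ shows that every fraction in $[\alpha,1-\alpha]$ with denominator at most $k^{(1/2-\varepsilon)k}$ is the value of a 0–1 game with at most $k$ rows.

### 4.3 The optimal lower bound on $k$ letters

These three propositions combine to give the main result.

**Theorem 4.4.** *For every compact interval $K\subset(0,1)$ and every $\varepsilon\in(0,1/2)$ there is $k_0$ such that, for all $k\ge k_0$ and all $\nu\in K$,*

$$\Gamma_{k^{(1/2+\varepsilon)k}}(\nu)\ \le\ \Xi_k(x_\nu)-\Xi(x_\nu)\ \le\ \Gamma_{k^{(1/2-\varepsilon)k}}(\nu).$$

The theorem also holds when both variables are restricted to $k$ values, because the optimal bound in that case lies between $\Xi_k$ and $\Xi_{k-2}$.

## 5 Tightness in the discrete setting

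### 5.1 Exact, worst-case and typical levels

Theorem 4.4 reduces questions about tightness to questions about fractions.

**Corollary 5.1.**

1. *For $\nu\in(0,1)$, some finite-valued $U$ attains equality in (1) with $\mathrm I[U;V]=\log(1/\nu)$ if and only if $\nu$ is rational. For $a/b\in K$ in lowest terms, the smallest such alphabet has size $(2+o(1))\log b/\log\log b$ as $b\to\infty$.*
2. *If $K$ has positive length, then $\sup_{\nu\in K}\Delta_k(\nu)=k^{-(1+o(1))k}$.*
3. *For almost every $\nu\in(0,1)$, and for every irrational algebraic $\nu\in(0,1)$, we have $\Delta_k(\nu)=k^{-(3/2+o(1))k}$.*

The rate in item 2 is reached very close to a simple fraction such as $1/2$. The bound is exact at that fraction, but the other available fractions are unusually far from it.

### 5.2 Uniform marginals

The discrete experiments in [1] use uniform marginals, for which the gap is much larger. Define $\Delta_k^{\rm unif}$ like $\Delta_k$, with $U$ required to be uniform on $[k]$. Let $\|t\|$ be the distance from $t$ to the nearest integer.

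**Proposition 5.2.** *For all large $k$ and all $\nu\in K$,*

$$C^{-1}\,\frac{\|k\nu\|}{k^2}\ \le\ \Delta^{\rm unif}_k(\nu)\ \le\ C\,\frac{\|k\nu\|}{k^2}.$$

Super-exponential tightness therefore relies on unequal letter probabilities. These already produce new equality cases on four letters. The distribution

$$p_{UV}=\frac1{10}\begin{pmatrix}0&1&1&0\\1&0&1&0\\1&1&0&0\\0&0&0&4\end{pmatrix}$$

has marginals $(1,1,1,2)/5$ and density ratio $5/2$ on its support. It attains (1) at $\nu=2/5$, which is not a multiple of $1/k$ for any $k\le4$.

## 6 Conclusion

We determined how much the JSD lower bound on MI can gain from knowledge of the alphabet size. The gain is governed by the approximation of $\nu$ by fractions with denominators up to $k^{(1/2+o(1))k}$. This gives a quantitative form to the tightness observed in [1]. It also shows that no finite alphabet traces the whole bound, although two letters do so for unconstrained pairs of distributions.

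Our results are asymptotic in $k$, and concern information levels bounded away from zero and infinity. We have not determined the lower-order terms in the exponent, or treated levels that grow with $k$.

## References

[1] R. Dorent, P. Golland, W. Wells III. Connecting Jensen–Shannon and Kullback–Leibler divergences: a new bound for representation learning. *NeurIPS*, 2025. arXiv:2510.20644.

[2] R. D. Hjelm et al. Learning deep representations by mutual information estimation and maximization. *ICLR*, 2019.

[3] P. Harremoës, I. Vajda. On pairs of $f$-divergences and their joint range. *IEEE Trans. Inf. Theory* 57, 2011.

[4] I. Sason, S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inf. Theory* 62, 2016.

[5] D. Reeb, M. M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory* 61, 2015.

[6] L. S. Shapley, R. N. Snow. Basic solutions of discrete games. *Contributions to the Theory of Games*, Ann. Math. Studies 24, 27–35, 1950.

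[7] E. Ianovski. Complexity of mixed equilibria in Boolean games. arXiv:1702.03620, Section 3.2.

[8] N. Alon, V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 133–160, 1997.

[9] K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii, E. Tsigaridas. Patience of matrix games. arXiv:1206.1751.

[10] R. Shah. Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$. arXiv:2006.04701.

[11] V. Jain. The size of the spanning-tree spectrum of simple graphs. arXiv:2605.25088.

[12] S. Akiyama, C. Frougny, J. Sakarovitch. Powers of rationals modulo 1 and rational base number systems. *Israel J. Math.* 168, 2008.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[14] K. F. Roth. Rational approximations to algebraic numbers. *Mathematika* 2, 1955.

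## A Appendix: Proofs

### A.1 Proof of Proposition 4.1

Put $c=1/\nu$ and $\lambda=c/\log(1+c)$, so that $1<\lambda<1+c$. For $r\ge0$, define

$$h(r)=(1+r)\log(1+r)-r\log r,\qquad g(r)=r\log\frac rc+\lambda\Big(h(r)-\frac{h(c)}c\,r\Big).$$

**Lemma A.1.** *Uniformly for $\nu\in K$, we have $(r-c)^2\le Cg(r)$ on $[c/2,2c]$, and $r+r|\log(r/c)|\le Cg(r)$ for all other $r\ge0$.*

*Proof.* We have $g(0)=g(c)=0$. Since $h'(c)-h(c)/c=-\log(1+c)/c$, we also have $g'(c)=0$. Moreover,

$$g''(r)=\frac{1+r-\lambda}{r(1+r)} .$$

Thus $g$ is strictly convex on $[\lambda-1,\infty)$, which contains $c$ in its interior, and is positive there except at $c$. Concavity on $[0,\lambda-1]$ then gives positivity on $(0,\lambda-1]$.

Write $r=ct$. The ratio $g(r)/(r-c)^2$ extends continuously to $t=1$, with value $g''(c)/2>0$. The ratio $g(r)/(r|\log t|)$ tends to $\lambda-1$ as $t\to0$ and to $1$ as $t\to\infty$, uniformly for $\nu\in K$. By compactness, the first ratio is bounded away from zero for $t\in[1/2,2]$, and the second for $t\notin(1/2,2)$. In the latter range, $|\log t|\ge\log2$. ∎

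*Proof of (a).* We may ignore letters of probability zero. Let $p=p_U$, $q=p_V$ and $r=p_{UV}/(p\otimes q)$. With $\mathbb E$ denoting expectation under $p\otimes q$,

$$\mathrm I=\mathbb E[r\log r],\qquad \mathrm I_{\rm JS}=\log2-\tfrac12\mathbb E[h(r)],\qquad x_\nu=\log2-\frac{h(c)}{2c}.$$

Setting $\delta=\mathrm I-\log c$, we obtain

$$\mathbb E[g(r)]=\delta-2\lambda(\mathrm I_{\rm JS}-x_\nu)\le\delta .$$

Let $A_{uv}=1$ exactly when $r(u,v)\in[c/2,2c]$. Lemma A.1 gives

$$\mathbb E\big[A(r-c)^2\big]+\mathbb E\big[(1-A)(r+r|\log(r/c)|)\big]\le C\delta. \tag{3}$$

For each $u$ we have $\sum_vq_vr(u,v)=1$, and therefore

$$1-c(Aq)_u=\sum_vq_vA_{uv}(r(u,v)-c)+\sum_vq_v(1-A_{uv})\,r(u,v).$$

The square of the first sum is at most $\sum_vq_vA_{uv}(r(u,v)-c)^2$. The second sum lies in $[0,1]$, so it bounds its own square. Averaging over $u$ and using (3) gives $\sum_up_u((Aq)_u-\nu)^2\le C\delta$. The same argument applies to the columns, so $\eta\le C\delta$.

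On $[c/2,2c]$ we have $r\log(r/c)=r-c+O((r-c)^2)$. Two further applications of (3) give

$$\delta=\mathbb E[r\log(r/c)]=\mathbb E[A(r-c)]+O(\delta)=1-cw+O(\delta).$$

Hence $|w-\nu|\le C\delta$. ∎

*Proof of (b).* The marginals of $p_{UV}$ are $p'_u=p_u(1+f_u/w)$ and $q'_v=q_v(1+e_v/w)$. Among product distributions, $p'\otimes q'$ minimizes $\mathrm D_{\rm KL}[p_{UV}\|\cdot]$. Therefore $\mathrm I\le\mathrm D_{\rm KL}[p_{UV}\|p\otimes q]=\log(1/w)$.

Expanding and using $f_ue_v\le(f_u^2+e_v^2)/2$, we find

$$w'\doteq p'^{\top}Aq'=w+\frac\eta w+\frac1{w^2}\sum_{u,v}p_uq_vA_{uv}f_ue_v\le w+\frac{2\eta}{w^2}\le\nu .$$

The bit $A_{uv}$ has law $B(1)$ under $p_{UV}$ and law $B(w')$ under $p'\otimes q'$. Data processing gives $\mathrm I_{\rm JS}\ge x_{w'}\ge x_\nu$. ∎

### A.2 Proof of Proposition 4.2

Every finite family of vectors contains a basis of its span in which all members of the family have coefficients in $[-1,1]$. By Cramer's rule, any basis of maximal volume has this property. We call such a basis *dominant*.

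**Coordinates.** Consider the $k$-dimensional affine space

$$\mathcal A=\Big\{(\pi,t)\in\mathbb R^k\times\mathbb R:\ \sum_u\pi_u=1\Big\}$$

and its point $z^0=(p,w)$. Let the index $i$ run over the $M$ rows and columns of $A$. Define functions $\varphi_i$ and numbers $y_i$ by

$$\varphi_u=\pi_u,\quad y_u=f_u\quad\text{for rows},\qquad \varphi_v=(A^{\top}\pi)_v-t,\quad y_v=-q_v\quad\text{for columns}.$$

Since $\pi^{\top}Aq=w+\sum_uf_u\pi_u$ on $\mathcal A$, we have the identity

$$t-w=\sum_iy_i\varphi_i. \tag{4}$$

A *frame* is a set $S$ of $k$ indices such that $(\varphi_j)_{j\in S}$ is a system of affine coordinates on $\mathcal A$. For example, any $k-1$ rows and one column form a frame. Let $D_S$ be the absolute determinant of these $k$ linear forms together with $\sum_u\pi_u$. All the forms have coefficients in $\{0,\pm1\}$. Cramer's rule and Hadamard's inequality therefore give the following facts.

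- We have $1\le D_S\le H$.
- When $t$ or any $\varphi_i$ is written in the coordinates of $S$, every coefficient, including the constant term, is a multiple of $1/D_S$ of absolute value at most $H/D_S$.
- For $i\notin S$ and $j\in S$, the coefficient of $\varphi_j$ in $\varphi_i$ is $\pm D_{S-j+i}/D_S$. The numerator is zero if $S-j+i$ is not a frame.

In particular, a coefficient of absolute value less than $1/H$ is zero.

**Weights.** Let $F$ be the set of rows, and $Z$ the set of columns, of probability at least $\theta$. From $\eta\le\theta\kappa^2$ we get $|y_i|\le\kappa$ for $i\in F$, and $|\varphi_i(z^0)|\le\kappa$ for $i\in Z$. Every other index satisfies

$$|y_i\varphi_i(z^0)|\le\sqrt{\theta\eta}\le\theta\kappa .$$

Set $\omega_i=\kappa$ on $F$ and $\omega_i=\theta$ on $Z$. For the other indices, set $\omega_i=\theta\kappa/|\varphi_i(z^0)|$, or $\omega_i=1$ if the denominator vanishes. Then

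$$|y_i|\le\omega_i\quad(i\notin Z),\qquad \omega_i|\varphi_i(z^0)|\le\theta\kappa\quad(i\notin F). \tag{5}$$

Put $R=\sum_{i\notin Z}y_i\varphi_i$. At $z^0$, the rows contribute $\sum_up_uf_u=0$ to $R$. Hence $|R(z^0)|\le M\theta\kappa$.

**First projection.** Choose a frame $S$ that maximizes $D_S\prod_{j\in S}\omega_j$. In its coordinates,

$$|\partial\varphi_i/\partial\varphi_j|\le\omega_j/\omega_i\qquad\text{for all }i\text{ and all }j\in S. \tag{6}$$

Let $\mathcal B\subseteq\mathcal A$ be the affine subspace on which $\varphi_j=0$ for all $j\in S\setminus F$. Let $z^1\in\mathcal B$ agree with $z^0$ in the coordinates $S\cap F$. By (5) and (6), $|\varphi_i(z^1)-\varphi_i(z^0)|\le k\theta\kappa/\omega_i$ for all $i$. Consequently,

$$|\varphi_i(z^1)|\le M\kappa\quad(i\in Z),\qquad |R(z^1)|\le M^2\theta\kappa. \tag{7}$$

The same two inequalities give

$$|\partial R/\partial\varphi_j|\le M\kappa\qquad(j\in S\cap F). \tag{8}$$

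**Second projection.** Restrict the linear parts of the $\varphi_i$, $i\in Z$, to the directions of $\mathcal B$, and choose a dominant basis $Z'\subseteq Z$. Let $\mathcal C\subseteq\mathcal B$ be the affine subspace on which $\varphi_j=0$ for all $j\in Z'$.

The linear parts of the $\varphi_j$, $j\in S\cap F$, span all linear forms on the directions of $\mathcal C$. Choose a dominant basis $F'\subseteq S\cap F$ for these restrictions. Then

$$S'=(S\setminus F)\cup Z'\cup F'$$

is a frame whose origin lies in $\mathcal C$. Put $b=D_{S'}$.

For $i\in Z$, the restriction of $\varphi_i$ to $\mathcal B$ is a constant plus a combination of the $\varphi_j$, $j\in Z'$, with coefficients in $[-1,1]$. Evaluating at $z^1$ and using (7) bounds this constant by $M^2\kappa<1/H$ in absolute value. It is the constant term of $\varphi_i$ in the frame $S'$, so it is zero. Thus every $\varphi_i$ with $i\in Z$ vanishes on $\mathcal C$, and (4) becomes

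$$t-w=R\quad\text{on }\mathcal C .$$

By (8) and the dominance of $F'$, the derivative of $R$ on $\mathcal C$ with respect to each coordinate in $F'$ has absolute value at most $kM\kappa<1/H$. These derivatives are coefficients of $t$ in the frame $S'$, so they too are zero. Hence $t$ is constant on $\mathcal C$. Its value is its constant term in the frame $S'$, which has the form $a/b$.

Finally, let $z^2\in\mathcal C$ agree with $z^1$ in the coordinates $F'$. In the frame $S'$, the two points differ only in the coordinates $Z'$, by at most $M\kappa$ in each. Every $\varphi_j$ therefore changes by at most $kM\kappa H/b$ between them. Both points lie in $\mathcal B$, so (7) and (8) give

$$\Big|\frac ab-w\Big|=|R(z^2)|\le M^2\theta\kappa+k^2M^2\,\frac{\kappa^2H}b\le M^4\Big(\theta\kappa+\frac{\kappa^2H}b\Big).\qquad∎$$

### A.3 Proof of Proposition 4.3

We describe a play by a set of letters with nonnegative weights, together with a random subset $S$ of the letters. The rows are the letters, with $p$ proportional to the weights. The columns are the subsets, with $q$ the law of $S$. The matrix $A$ records membership. The defect is small when the weight of $S$ is nearly constant and the letters are included with nearly equal probability.

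We begin with a block of $m$ letters that divides a weight by a very large number.

**Lemma A.2.** *For every large $m$ there are positive integers $P\le m^m$ and $Q$, with $\mu\doteq P/Q\ge m^{m/2}2^{-3m}$, and weights $y_1,\dots,y_m\ge0$ of sum $2$, with the following property. Whenever $m|\beta|\le\min(\nu,1-\nu)$, there are random $S\subseteq[m]$, $\xi\in\{0,1,2\}$ and $\zeta\in\{0,\pm1\}$ such that*

$$\Pr(j\in S)=\nu\ \text{ for all } j,\qquad \sum_{j\in S}y_j=\xi+\frac\zeta\mu,\qquad \mathbb E\zeta=\beta,\qquad \mathbb E\xi=2\nu-\frac\beta\mu .$$

*Proof.* Take a matrix $B$ from Theorem 3.1, and let $\mu$ be the largest $\ell_1$-norm of a column of $B^{-1}$. Then $\mu=P/Q$, where $Q=|\det B|$ and $P$ is a sum of $m$ absolute cofactors. Hadamard's inequality gives $P\le m^m$.

After permuting the rows of $B$, we may assume that the first column of $B^{-1}$ attains $\mu$. After changing the signs of some columns of $B$, we may assume that this column is nonnegative. Let $y$ be this column multiplied by $2/\mu$. Then $\sum_jy_j=2$ and $By=(2/\mu,0,\dots,0)^\top$.

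Write $B_i$ for the rows of $B$. For $\sigma=\pm1$, let $S_{i,\sigma}$ be the set with indicator $(\mathbf 1+\sigma B_i)/2$. Its weight is $1+\sigma/\mu$ if $i=1$, and $1$ otherwise. For this set we take $\xi=1$, with $\zeta=\sigma$ if $i=1$ and $\zeta=0$ otherwise.

The vector $c=\mathbf 1^{\top}B^{-1}/\mu$ satisfies $c_1=1$, $|c_i|\le1$ and $\sum_ic_iB_i=\mathbf 1/\mu$. Choose $S=S_{i,\operatorname{sign}(\beta c_i)}$ with probability $|\beta c_i|$. These outcomes have total probability $\rho\le m|\beta|$. They contribute the same amount

$$\rho'=\frac\rho2+\frac{\beta}{2\mu}\in[0,\rho]$$

to the inclusion probability of every $j$.

Choose $S=[m]$ with probability $\nu-\rho'$, and $S=\emptyset$ with the remaining probability. For these sets, $(\xi,\zeta)$ is $(2,0)$ and $(0,0)$ respectively. Both probabilities are nonnegative because $\rho\le\min(\nu,1-\nu)$. The first three assertions now hold, and the fourth follows by taking the expected weight. ∎

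We now prove the proposition. Write $\nu_0=a/b$, and apply Lemma A.2 with $m=\lfloor k/\log^2k\rfloor$. For large $k$ we have $2\le\mu\le e^k$ and $\log\mu\ge(1/2-o(1))\,m\log k$.

Let $\ell\ge1$ be the integer with $\mu^{\ell-1}\le b<\mu^\ell$. Since $\mu^{\ell+\ell'-1}\le b/\gamma$, the hypothesis gives

$$m(\ell+\ell')\le(1-2\varepsilon+o(1))\,k,\qquad \ell+\ell'=O(\log^2k). \tag{9}$$

Put $L=\lceil\log_2(8kP)\rceil$, and note that $L=o(k)$.

**Step 1: expansion in base $\mu$.** Write $2^{3L}\nu_0=z+\nu'$, where $z$ is an integer and $\nu'=a_0/b\in[0,1)$. Set $b_0=b$ and

$$a_{i+1}=\lceil a_i/\mu\rceil,\qquad b_{i+1}=\lfloor b_i/\mu\rfloor\qquad(0\le i<\ell),$$

and set $a_{\ell+1}=b_{\ell+1}=0$. For $i\le\ell$, both $a_i-a_0\mu^{-i}$ and $b_0\mu^{-i}-b_i$ lie in $[0,2]$. In particular, $a_\ell\le2$ and $b_\ell=0$. It follows that, for $0\le i\le\ell$,

$$0\le a_i-b_i\nu'\le4,\qquad |Qa_i-Pa_{i+1}|\le2P,\qquad |Qb_i-Pb_{i+1}|\le2P .$$

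**Step 2: the letters.** Introduce formal symbols, called *registers*, with the following nonnegative values.

| Register | Value | Range |
|---|---|---|
| $\mathsf T_j$ | $2^{-j}$ | $0\le j\le3L$ |
| $\mathsf T'_j$ | $2^{-j}\nu'$ | $0\le j\le3L$ |
| $\mathsf G_i$ | $2^{-L}P(a_i-b_i\nu')$ | $1\le i\le\ell$ |
| $\mathsf O_i$ | $2^{-L}Q(a_i-b_i\nu')$ | $1\le i\le\ell$ |
| $\mathsf Y_i$ | $\lvert s\rvert\,\mu^{-i}$ | $0\le i\le\ell'$ |

The families $\mathsf T$, $\mathsf T'$ and $\mathsf Y$ each have total value at most $2$. The families $\mathsf G$ and $\mathsf O$ together have total value at most $1$. Add one more register, of positive value, to make the total exactly $8$.

Call the ordered pairs $(\mathsf G_i,\mathsf O_i)$ and $(\mathsf Y_{i-1},\mathsf Y_i)$ *dividers*. In each divider $D=(\mathrm{in}_D,\mathrm{out}_D)$, the output value is the input value divided by $\mu$. Each register is the input of at most one divider and the output of at most one.

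For each divider, create $m$ letters whose weights are $y_1,\dots,y_m$ times the input value. For each register $\mathsf R$, create $d_{\mathsf R}$ *plain* letters, each with weight equal to the value of $\mathsf R$. Here $d_{\mathsf R}=d-2$ if $\mathsf R$ is an input, and $d_{\mathsf R}=d$ otherwise.

The total weight is $8d$. By (9), the number of letters is

$$m(\ell+\ell')+O\big(d(L+\ell+\ell')\big)\le k$$

for large $k$. Rows of probability zero can be added to reach exactly $k$.

**Step 3: a linear identity.** Work in the real vector space with the registers as basis, and extend the value linearly. Let $\mathbf 1$ be the sum of all registers. Let $\mathcal N$ be the span of the integer vectors

$$\mathbf 1-8\mathsf T_0,\qquad \mathsf T_j-2\mathsf T_{j+1},\qquad \mathsf T'_j-2\mathsf T'_{j+1}\qquad(0\le j<3L), \tag{10}$$

all of which have value zero. We write $\equiv$ for equality modulo $\mathcal N$.

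For an integer $x$ with $|x|<2^L$, binary expansion gives a $\{0,\pm1\}$-combination $\langle x\rangle$ of the $\mathsf T_j$ with $\langle x\rangle\equiv2^{-L}x\,\mathsf T_0$. Define $\langle x\rangle'$ in the same way from the $\mathsf T'_j$. With the convention $\mathsf O_0=\mathsf G_{\ell+1}=0$, put

$$\mathbf h_i=\mathsf O_i-\mathsf G_{i+1}-\langle Qa_i-Pa_{i+1}\rangle+\langle Qb_i-Pb_{i+1}\rangle'\qquad(0\le i\le\ell).$$

Each $\mathbf h_i$ has entries in $\{0,\pm1\}$ and value zero. For $i=0$ this uses $a_0=b_0\nu'$. Telescoping gives

$$\sum_{i=0}^{\ell}\mu^i\mathbf h_i\equiv\sum_{i=1}^{\ell}\mu^i\Big(\mathsf O_i-\frac{\mathsf G_i}\mu\Big)-2^{-L}Qb\,(\nu'\mathsf T_0-\mathsf T'_0). \tag{11}$$

The integer vector $\mathbf n^0=8d(z\mathsf T_{3L}+\mathsf T'_{3L})$ has value $8d\nu_0$, and

$$d\nu_0\mathbf 1-\mathbf n^0\equiv8d\,2^{-3L}(\nu'\mathsf T_0-\mathsf T'_0). \tag{12}$$

A second telescoping sum gives

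$$\mathsf Y_{\ell'}=\gamma\mathsf Y_0+\sum_{i=1}^{\ell'}\mu^{i-\ell'}\Big(\mathsf Y_i-\frac{\mathsf Y_{i-1}}\mu\Big). \tag{13}$$

Set $\beta_i=8d\,2^{-2L}\mu^i/(Qb)$ for $0\le i\le\ell$. For large $k$,

$$\sum_i\beta_i\le16d\,2^{-2L}\mu\le d/k^2\le\alpha/k .$$

Put $\beta_D=-\beta_i$ for $D=(\mathsf G_i,\mathsf O_i)$, and $\beta_D=s\mu^{i-\ell'}$ for $D=(\mathsf Y_{i-1},\mathsf Y_i)$. Then $m|\beta_D|\le\alpha$ for every divider. By (11)–(13), there is $\mathbf r\in\mathcal N$ such that

$$\mathbf n^0+\mathbf r-\sum_{i=0}^{\ell}\beta_i\mathbf h_i+s\mathsf Y_{\ell'}=d\nu_0\mathbf 1+s\gamma\mathsf Y_0+\sum_D\beta_D\Big(\mathrm{out}_D-\frac{\mathrm{in}_D}\mu\Big). \tag{14}$$

**Step 4: rounding.** We turn the left side of (14) into a random integer vector $\mathbf X$ with the same mean.

- Write $\mathbf r$ in terms of the vectors (10). Round each coefficient to its floor or ceiling, preserving its mean.
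- Replace $\sum_i\beta_i\mathbf h_i$ by a vector that equals $\mathbf h_i$ with probability $\beta_i$, and zero with the remaining probability.
- Replace $s$ by $\tilde s$, which equals $\operatorname{sign}(s)$ with probability $|s|$, and zero otherwise.

The value of $\mathbf X$ is always $8d\nu_0+\tilde s\gamma|s|$.

For each divider, choose a subset of its letters by Lemma A.2, with parameters $\nu_0$ and $\beta_D$. The weight of this subset is the value of the integer vector $\mathbf X_D=\xi_D\,\mathrm{in}_D+\zeta_D\,\mathrm{out}_D$, and

$$\mathbb E\mathbf X_D=2\nu_0\,\mathrm{in}_D+\beta_D\Big(\mathrm{out}_D-\frac{\mathrm{in}_D}\mu\Big).$$

By (14), the integer vector $\mathbf n=\mathbf X-\sum_D\mathbf X_D$ has mean

$$\mathbb E\mathbf n=\nu_0\sum_{\mathsf R}d_{\mathsf R}\mathsf R+s\gamma\mathsf Y_0 .$$

Each coordinate of $\mathbf n$ differs from its mean by at most $17$. The contributions are at most $7$ from the first vector in (10), $3$ from the other vectors in (10), $2$ from the $\mathbf h_i$, $1$ from $\tilde s$, and $4$ from the dividers. Therefore

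$$|n_{\mathsf R}-\nu_0d_{\mathsf R}|\le18\le\alpha d_{\mathsf R},$$

which implies $0\le n_{\mathsf R}\le d_{\mathsf R}$. For each register, choose $n_{\mathsf R}$ of its plain letters uniformly at random. Let $S$ consist of these letters and the subsets chosen for the dividers.

**Step 5: payoff and defect.** The weight of $S$ is the value of $\mathbf X$. Its normalized weight is thus $\nu_0+\tilde s\gamma|s|/(8d)$, with mean

$$w=\nu_0+\frac{\gamma s|s|}{8d}.$$

Every letter belongs to $S$ with probability $\nu_0$, except the plain letters of $\mathsf Y_0$. These belong to $S$ with probability $\nu_0+s\gamma/d_{\mathsf Y_0}$, and have total normalized weight $d_{\mathsf Y_0}|s|/(8d)$. Centering both variances at $\nu_0$ gives

$$\eta\le|s|\Big(\frac{\gamma|s|}{8d}\Big)^2+\frac{d_{\mathsf Y_0}|s|}{8d}\Big(\frac{s\gamma}{d_{\mathsf Y_0}}\Big)^2\le\gamma^2|s|^3.\qquad∎$$

### A.4 Proof of Theorem 4.4

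It follows directly from (2) that

$$\Gamma_{\lambda N}(\nu)\le\lambda^{-1/2}\,\Gamma_N(\nu)\qquad(\lambda\ge1). \tag{15}$$

Dirichlet's approximation theorem provides $1\le b\le N$ with $\|b\nu\|\le1/N$. For any such $b$,

$$\Gamma_N(\nu)\le\frac1{bN^2}\le\frac1{N^2}. \tag{16}$$

**Lower bound.** We show that, for every $k$ and every $\nu\in K$,

$$\Gamma_{2H}(\nu)\le Ck^6\,\Delta_k(\nu). \tag{17}$$

By (15) this suffices, because $2H(Ck^6)^2\le k^{(1/2+\varepsilon)k}$ for large $k$.

We may assume that $\Delta_k(\nu)$ is finite. Section 3 and Proposition 4.1(a) give a play with $k$ rows and $k+2$ columns such that $|w-\nu|+\eta\le C\Delta_k(\nu)$.

Let $b_*$ be the least positive integer with $\|b_*\nu\|\le1/(2H)$. Then $b_*\le2H$. Let $a_*$ be an integer nearest to $b_*\nu$, and put

$$\tau=\Big|\nu-\frac{a_*}{b_*}\Big|\le\frac1{2Hb_*}.$$

If $\tau=0$, the left side of (17) vanishes. Otherwise, set

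$$\kappa=\frac1{2M^2}\Big(\frac{\tau b_*}H\Big)^{1/2},\qquad \theta=\frac1{2M^2}\Big(\frac{\tau H}{b_*}\Big)^{1/2}.$$

Then $M^2\kappa H<1$, and

$$\theta\kappa^2=(2M^2)^{-3}(b_*/H)^{1/2}\tau^{3/2}\ge(2M^2)^{-3}\,\Gamma_{2H}(\nu).$$

It is therefore enough to prove that $|w-\nu|+\eta>\theta\kappa^2$.

Suppose not. Then $|w-\nu|\le\theta\kappa\le\tau/4$, and Proposition 4.2 gives integers $a$ and $1\le b\le H$ with

$$\Big|\nu-\frac ab\Big|\le\tau\Big(\frac12+\frac{b_*}{4b}\Big).$$

If $b<b_*$, then $|b\nu-a|\le\tau b_*\le1/(2H)$, which contradicts the minimality of $b_*$. If $b\ge b_*$, then $|\nu-a/b|<\tau$. The fractions $a/b$ and $a_*/b_*$ are then distinct, so

$$\frac1{Hb_*}\le\Big|\frac ab-\frac{a_*}{b_*}\Big|<2\tau\le\frac1{Hb_*}.$$

This is again a contradiction, and (17) follows.

**Upper bound.** Choose $\alpha$ with $K\subseteq[2\alpha,1-2\alpha]$. Apply Proposition 4.3 with $\alpha$ and $\varepsilon/2$, and put $N=k^{(1/2-\varepsilon/2)k}$.

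Let $a/b$ attain the minimum in $\Gamma_N(\nu)$, and put $\tau=|\nu-a/b|$. By (16), $\tau\le1/N$. Hence $a/b\in[\alpha,1-\alpha]$ for large $k$.

Let $\ell'\ge0$ be the largest integer with $\mu^{\ell'}\le\max\{1,N/(k^3b)\}$. For large $k$, the number $\gamma=\mu^{-\ell'}$ satisfies

$$b/\gamma\le N,\qquad k^3/N\le\gamma\le\mu k^3b/N .$$

Put $s_0=(16d\tau/\gamma)^{1/2}$. Then $s_0\le4\sqrt d\,k^{-3/2}\le\alpha/k$ for large $k$. For $|s|\le s_0$, the play from Proposition 4.3 has $w\ge\alpha/2$, and hence

$$w+\frac{2\eta}{w^2}\le\psi(s)\doteq\frac ab+\frac{\gamma s|s|}{8d}+\frac{8\gamma^2|s|^3}{\alpha^2}.$$

At $s=\pm s_0$, the middle term equals $\pm2\tau$. The last term equals $128d\gamma s_0\tau/\alpha^2$, which is at most $\tau$ for large $k$. Thus $\psi(-s_0)\le\nu\le\psi(s_0)$, and some $s\in[-s_0,s_0]$ satisfies $\psi(s)=\nu$.

For this $s$ and large $k$, Proposition 4.1(b) gives

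$$\Delta_k(\nu)\le\log\frac\nu w\le\frac{\nu-w}{w}\le C\gamma^2s_0^3\le C\gamma^{1/2}\tau^{3/2}\le C(\mu k^3)^{1/2}\,\Gamma_N(\nu)\le e^k\,\Gamma_N(\nu).$$

By (15), the right side is at most $\Gamma_{Ne^{-2k}}(\nu)$. For large $k$, this is at most $\Gamma_{k^{(1/2-\varepsilon)k}}(\nu)$. All thresholds on $k$ depend only on $K$ and $\varepsilon$. ∎

### A.5 Proof of Corollary 5.1

*Item 1.* We have $\Gamma_N(\nu)=0$ exactly when $\nu$ is a fraction with denominator at most $N$. Also, $\Delta_k(\nu)$ is nonincreasing in $k$. Theorem 4.4 therefore gives the first assertion. It also shows that the least $k$ with $\Delta_k(a/b)=0$ satisfies $k\log k=(2+o(1))\log b$, which is equivalent to the second.

*Item 2.* Fix a fraction $a_*/b_*$ in the interior of $K$. For large $N$, the point $\nu=a_*/b_*+1/(2b_*N)$ lies in $K$. It is at distance at least $1/(2b_*N)$ from every fraction with denominator at most $N$. Together with (16), this gives

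$$(2b_*)^{-3/2}N^{-2}\le\sup_{\nu\in K}\Gamma_N(\nu)\le N^{-2}.$$

Theorem 4.4 gives the claim.

*Item 3.* Suppose that for every $\delta>0$ there is $c_\delta>0$ such that $\|b\nu\|\ge c_\delta b^{-1-\delta}$ for all $b\ge1$. This holds for almost every $\nu$ by the Borel–Cantelli lemma, and for irrational algebraic $\nu$ by Roth's theorem [14]. Then (2) gives

$$\Gamma_N(\nu)\ge c_\delta^{3/2}N^{-3-3\delta/2}.$$

On the other hand, the denominator in (16) must satisfy $b\ge(c_\delta N)^{1/(1+\delta)}$. Hence $\Gamma_N(\nu)=N^{-3+o(1)}$, and Theorem 4.4 gives the claim. ∎

### A.6 Proof of Proposition 5.2

Write $\{t\}$ for the fractional part of $t$, and let $\eta_k(w)=\{kw\}(1-\{kw\})/k^2$. This is the least variance of a random variable with mean $w$ and values in $\frac1k\mathbb Z$. It is continuous in $w$, and lies between $\|kw\|/(2k^2)$ and $\|kw\|/k^2$.

Let $U$ be uniform on $[k]$, with $\mathrm I_{\rm JS}[U;V]\ge x_\nu$. The reduction in Section 3 preserves $p_U$, so we may assume that $V$ is finite-valued. In the play from Proposition 4.1(a), every $(A^{\top}p)_v$ is a multiple of $1/k$. Hence $\eta\ge\eta_k(w)$, and

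$$\frac{\|k\nu\|}{k^2}\le2\eta+\frac{|w-\nu|}k\le C\big(\mathrm I[U;V]-\log(1/\nu)\big).$$

This proves the lower bound.

For large $k$, continuity gives $w\in[\nu/2,\nu]$ with $w+2\eta_k(w)/w^2=\nu$. Give the $k$ letters equal weights. Choose a size $\lfloor kw\rfloor$ or $\lceil kw\rceil$ with mean $kw$, and then a uniformly random subset of that size. This play has payoff $w$, defect $\eta_k(w)$, and $f_u=0$ for all $u$. The distribution in Proposition 4.1(b) therefore has a uniform first marginal. Moreover,

$$\nu-w\le C\,\frac{\|kw\|}{k^2}\le C\,\frac{\|k\nu\|}{k^2}+C\,\frac{\nu-w}k .$$

For large $k$, the last term can be absorbed into the left side. We conclude that $\Delta_k^{\rm unif}(\nu)\le\log(\nu/w)\le C\|k\nu\|/k^2$. ∎
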